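\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\DT}[1]{\ensuremath{\textsc{Disjoint-TSP}_{#1}}}
\newcommand{\DP}[1]{\ensuremath{\textsc{Disjoint-Path TSP}_{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pt}[1]{\langle #1\rangle}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}
\title{The Price of Diversity of $k$ Disjoint Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a Traveling Salesman instance must be served by $k$ edge-disjoint tours. The \emph{Price of Diversity (PoD)} is the worst-case factor by which the longest of them has to exceed an optimal tour. De Berg, L\'opez Mart\'inez and Spieksma determined it for $k=2$ and asked about larger $k$. We show that in metric spaces the PoD is exactly $k/2+1$ for every even $k$. For odd $k$ it lies between $(k+1)/2$ and $(k+3)/2$, and tends to $(k+1)/2$ as the number of vertices grows. For Hamiltonian $(s,t)$-paths in metric spaces it is exactly $2\lfloor k/2\rfloor+1$ for every $k\ge2$. We also find the asymptotic PoD for evenly spaced points on a circle, and on a line with the terminals at its ends, for every $k\ge3$.

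\keywords{Price of Diversity \and TSP \and Path TSP \and Hamilton decompositions}
\end{abstract}

\section{Introduction}

A planner who asks for several routes with no link in common, so as to have alternatives when links fail, must accept that some of them will be long. De Berg, L\'opez Mart\'inez and Spieksma~\cite{BLS} measure this loss by the \emph{Price of Diversity (PoD)}: choose $k$ edge-disjoint solutions so that the longest is as short as possible, divide its length by the ordinary optimum, and take the worst instance. For $k=2$ they proved that the PoD in metric spaces is $2$ for tours and $3$ for Hamiltonian $(s,t)$-paths. They also showed that it tends to $8/5$ for evenly spaced points on a line or a circle. They left $k>2$ open.

It is not hard to guess the order of growth. Join each vertex to the next $k$ vertices of an optimal tour. The resulting graph has the right number of edges for $k$ tours, and it costs at most $\frac{k+1}{2}\OPT$ per tour. The difficulty is to find \emph{connected} tours that share the cost \emph{evenly}, for arbitrary distances, and also when there are so few vertices that nearly every edge must be used.

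\subsubsection{Our problems and results.}
Fix an integer $k\ge2$.

\medskip\noindent\DP{k}. \emph{In a weighted graph with terminals $s$ and $t$, choose pairwise edge-disjoint Hamiltonian $(s,t)$-paths $H_1,\dots,H_k$ so that $\max_i c(H_i)$ is smallest.}

\medskip\noindent\DT{k}. \emph{In a weighted graph, choose pairwise edge-disjoint tours $T_1,\dots,T_k$ so that $\max_i c(T_i)$ is smallest.}

\medskip
We determine the asymptotic PoD, for all $k$, in each of the four settings of~\cite{BLS}. Let $\delta_k=0$ if $k\equiv0,1\pmod4$, and let $\delta_k=\frac1{2k+1}$ otherwise.
\begin{center}
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccc}
\hline
Setting & $k=2$ \cite{BLS} & $k\ge3$ & Section\\
\hline
Paths, uniform line, $s=1$, $t=n$ & $8/5$ & $(k+1)/2+\delta_k/k$ & \ref{sec:line}\\
Tours, uniform circle & $8/5$ & $(k+1)/2$ & \ref{sec:circle}\\
Paths, all metrics & $3$ & $2\lfloor k/2\rfloor+1$ & \ref{sec:metric}\\
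Tours, all metrics & $2$ & $\lfloor k/2\rfloor+1$ & \ref{sec:metric}\\
\hline
\end{tabular}
\end{center}
Our main result, Theorem~\ref{thm:metric}, concerns the last two rows. For paths, and for tours with $k$ even, the value shown is also the exact PoD over instances of all sizes. For tours with $k$ odd we determine the non-asymptotic PoD only up to an additive $1$. We do show that for $k=3$ it is strictly larger than the asymptotic one. All upper bounds are constructive, and no proof relies on a computer.

\subsubsection{Related Work.}
The closest work is~\cite{BLS}. From it we take the framework, the accounting of cost by the depths of segments, the use of parity, and the idea of rotating a construction until its excess falls on cheap segments. Other notions of diversity in optimization are discussed in~\cite{EB}. Minimizing the \emph{total} cost of edge-disjoint tours is Krarup's peripatetic salesman problem~\cite{Krarup}. Its metric two-tour case has been approximated within $9/4+\varepsilon$~\cite{BGK} and within $2$~\cite{AP}. These ratios refer to the best pair of tours rather than to a single tour.

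Our constructions draw on the theory of Hamilton decompositions. We use Walecki's zigzag paths~\cite{Alspach} and the classical decomposition of a blown-up cycle~\cite{Laskar}. We also use the theorem of Bermond, Favaron and Mah\'eo~\cite{BFM} that every connected $4$-regular Cayley graph of a finite abelian group splits into two Hamiltonian cycles. Lemma~\ref{lem:pair} is a weighted refinement of a special case of this theorem, proved by the standard method of switching $4$-cycles.

Bryant, Herke, Maenhaut and Webb~\cite{BHMW} showed that the graph on $\Z$ with all edges of length at most $k$ splits into two-way infinite Hamiltonian paths exactly when $k\equiv0,1\pmod4$. Their parity obstruction is the reason for the term $\delta_k$; what we add is the exact cost of overcoming it. Jiang and Yang~\cite{JY} split the $k$-th power of a directed $n$-cycle into Hamiltonian cycles that each wind $(k+1)/2$ times, for certain odd $k$ and $n\in\{3k,4k\}$. We know of no earlier determination of the PoD for any $k>2$.

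\section{Preliminaries}

\subsubsection{The PoD Framework.}
We consider only instances $I$ that have $k$ edge-disjoint solutions and satisfy $\OPT(I)>0$. Let $\OPT_k(I)$ be the optimal value of the diverse problem $\Pi_k$. As in~\cite{BLS},
\[
PoD(\Pi_k)=\sup_I\frac{\OPT_k(I)}{\OPT(I)},\qquad
PoD^\infty(\Pi_k)=\lim_{n\to\infty}\ \sup_{|I|=n}\frac{\OPT_k(I)}{\OPT(I)},
\]
where $n$ is the number of vertices. For tours, degrees force $n\ge2k+1$. For paths we need $n\ge4$, and counting edges between non-terminals gives $k(n-3)\le\binom{n-2}2$, that is, $n\ge2k+2$.

\subsubsection{Notation.}
The class $\mathcal M$ consists of the complete graphs with non-negative costs $c$ obeying the triangle inequality. The graph $R_n^1$ is given by the points $1,\dots,n$ of the real line, and $S_n^1$ by $n$ evenly spaced points on a circle of length $n$. A \emph{segment} joins two consecutive vertices of a line or circle. Its \emph{depth} in a graph is the number of edges that pass over it. Constants hidden in $O(1)$ may depend on $k$.

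For $1\le p<m/2$, let $F_p$ be the graph on $\Z_m$ with edges $\{v,v+p\}$; these edges have \emph{span} $p$. It consists of $\gcd(p,m)$ cycles. If $p+1<m/2$, the $4$-cycle $(v-p,\,v,\,v+p+1,\,v+1)$ alternates between $F_p$ and $F_{p+1}$. We call it the \emph{square} with \emph{center} $(v,v+1)$. To \emph{switch} the square is to let the two graphs trade their edges on it. The effect on cycles is that of the familiar 2-exchange.

\begin{observation}\label{obs:exchange}
Orient each cycle of a $2$-regular graph. Replace two vertex-disjoint edges $x\to x'$ and $y\to y'$ by new edges $xy$ and $x'y'$. If the old edges lie on different cycles, these merge, with one of them reversed. If they lie on the same cycle, it remains a cycle, with the stretch from $x'$ to $y$ reversed.
\end{observation}

\section{The Price of Diversity of \DP{k} in $R_n^1$}\label{sec:line}

\begin{theorem}\label{thm:line}
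For every $k\ge2$, on the graphs $R_n^1$ with $s=1$ and $t=n$,
\[PoD^\infty(\DP{k})=\frac{k+1}2+\frac{\delta_k}{k}.\]
\end{theorem}

For $k=2$ this is the value $\frac32+\frac1{10}=\frac85$ of~\cite{BLS}. Since $\OPT=n-1$, the theorem follows from Lemmas~\ref{lem:linelower} and~\ref{lem:lineupper} below.

\subsection{A Lower Bound}

\begin{lemma}\label{lem:linelower}
Any $k$ edge-disjoint Hamiltonian $(1,n)$-paths in $R_n^1$ have total cost at least $\bigl(\binom{k+1}2+\delta_k\bigr)n-O(1)$.
\end{lemma}
\begin{proof}
Let $G$ be the set of edges of the paths, and let $G_0$ be the set of all edges of length at most $k$. Put $a=c(G\setminus G_0)$ and $b=c(G_0\setminus G)$, so that
\[c(G)=\tbinom{k+1}2n+a-b-O(1).\]
Since $|G|=k(n-1)\ge|G_0|$, we have
$\frac a{k+1}\ge|G\setminus G_0|\ge|G_0\setminus G|\ge\frac bk$.
This rearranges to $a-b\ge(a+b)/(2k+1)$, which suffices when $\delta_k=0$.

Let $k\equiv2,3\pmod4$. Each path passes over each segment an odd number of times, so all depths in $G$ have the parity of $k$. In $G_0$, all but $O(1)$ segments have depth $\binom{k+1}2$, which has the other parity. Each such segment lies under an edge of the symmetric difference. Hence $a+b\ge n-O(1)$. \qed
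\end{proof}

\subsection{An Algorithm for \DP{k}}

We build the paths from periodic pieces. A \emph{pattern} is an acyclic $2$-regular graph on $\Z$ that is invariant under a non-zero translation. Its quotient by that translation is a finite union of cycles, each with non-zero total displacement. So a pattern consists of finitely many periodic paths, each running from $-\infty$ to $+\infty$. Their number is the \emph{width} of the pattern. Its \emph{density} is the mean edge length over a period. A \emph{scheme} is an ordered $k$-tuple of pairwise edge-disjoint patterns.

The next lemma lets us change from one scheme to another at constant cost. It is proved in Appendix~\ref{app:glue}.

\begin{lemma}\label{lem:glue}
Fix a finite list of schemes. Suppose that for each $i$ the widths of their $i$-th patterns have the same parity, and let $d_i$ be the mean density of these patterns. For all large $n$, the graph $S_n^1$ has $k$ edge-disjoint tours, the $i$-th of cost at most $d_in+O(1)$. If all widths are odd, the same holds for Hamiltonian $(1,n)$-paths in $R_n^1$.
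\end{lemma}

The edges of length $p$ form a pattern $D_p$ of width and density $p$. For $p\ge2$, the maps $x\mapsto x+p+(-1)^x$ and $x\mapsto x+p-(-1)^x$ are permutations of $\Z$ that move every point to the right. They define two patterns of density $p$ that partition $D_{p-1}\cup D_{p+1}$. Their paths are monotone, so every segment has depth equal to the width, and the width is $p$ too. Thus $D_{p-1},D_p,D_{p+1}$ can be replaced by three patterns of width and density $p$. We call this \emph{leveling at $p$}.

\begin{lemma}\label{lem:lineupper}
For all large $n$, the graph $R_n^1$ has $k$ edge-disjoint Hamiltonian $(1,n)$-paths, each of cost at most $\bigl(\frac{k+1}2+\frac{\delta_k}k\bigr)n+O(1)$.
\end{lemma}
\begin{proof}
It suffices to find one scheme with odd widths and total density $\binom{k+1}2+\delta_k$, and to apply Lemma~\ref{lem:glue} to its $k$ cyclic shifts. If $k\equiv0,1\pmod4$, take $D_1,\dots,D_k$ and level at every $p\equiv3\pmod4$.

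If $k\equiv2,3\pmod4$, treat $D_1,\dots,D_{k-2}$ in this way. For the last two patterns, let $N=2k+1$ and split $F_{k-1}\cup F_k$ on $\Z_N$ into two tours~\cite{BFM}. We may assume that both contain an edge of span $k$. Otherwise they are $F_{k-1}$ and $F_k$ themselves, and we switch one square, which keeps them tours by Observation~\ref{obs:exchange}.

Traverse each tour, and give each edge its displacement $\pm(k-1)$ or $\pm k$. The displacements of a tour add up to $\omega N$, where the integer $\omega$ has the parity of the sum of its spans. The spans of both tours together add up to the odd number $(2k-1)N$. So exactly one tour has even $\omega$. In that tour, replace one displacement $\pm k$ by $\mp(k+1)$, which changes $\omega$ by one.

Now lift both tours to $\Z$ with period $N$, using these displacements. We get two edge-disjoint patterns, each of odd width $|\omega|$. They use only lengths $k-1$, $k$ and $k+1$, and their densities add up to $2k-1+1/N$. \qed
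\end{proof}

\section{The Price of Diversity of \DT{k} in $S_n^1$}\label{sec:circle}

For $k=2$ the circle and the line have the same price~\cite{BLS}. For larger $k$ the parity term disappears on the circle.

\begin{theorem}\label{thm:circle}
For every $k\ge3$, $PoD^\infty(\DT{k})=\frac{k+1}2$ on the graphs $S_n^1$.
\end{theorem}
\begin{proof}
There are at most $n$ edges of each length, so $kn$ distinct edges cost at least $\binom{k+1}2n$. As $\OPT=n$, this gives the lower bound.

For odd $k$, apply Lemma~\ref{lem:glue} to all orderings of $D_1,\dots,D_k$ that put the odd widths first. The odd and the even numbers in $\{1,\dots,k\}$ both have mean $(k+1)/2$, so every $d_i$ equals $(k+1)/2$.

For even $k\ge4$, form two schemes from $D_1,\dots,D_k$, the first by leveling at $2$ and the second by leveling at $k-2$. Each has $k/2-2$ odd widths, namely $5,7,\dots,k-1$ in the first and $1,3,\dots,k-5$ in the second. List all orderings that put the odd widths first, five times for the first scheme and three times for the second. Every position of odd width, if there is any, gets mean density
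\[\tfrac58\bigl(\tfrac k2+2\bigr)+\tfrac38\bigl(\tfrac k2-2\bigr)=\tfrac{k+1}2 .\]
The other positions share the rest of the total $\binom{k+1}2$ equally, so they get the same value. Lemma~\ref{lem:glue} finishes the proof. \qed
\end{proof}

\section{The PoD of \DP{k} and \DT{k} in $\mathcal M$}\label{sec:metric}

We now come to the main result.

\begin{theorem}\label{thm:metric}
The following hold in $\mathcal M$ for every $k\ge2$.
\begin{enumerate}
\item[(i)] Both $PoD(\DP{k})$ and $PoD^\infty(\DP{k})$ equal $2\lfloor k/2\rfloor+1$.
\item[(ii)] $PoD^\infty(\DT{k})=\lfloor k/2\rfloor+1$.
\item[(iii)] If $k$ is even, then $PoD(\DT{k})=k/2+1$.
\item[(iv)] If $k$ is odd, then $\frac{k+1}2\le PoD(\DT{k})\le\frac{k+3}2$. Moreover, $2<PoD(\DT{3})\le\frac{16}7$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:paths} and~\ref{sec:tours} give the constructions.

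\subsection{Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:lower}
For every $n\ge2k+2$, some metric path instance on $n$ vertices has $\OPT_k\ge(2\lfloor k/2\rfloor+1)\OPT$. For every $n\ge2k+1$, some metric tour instance on $n$ vertices has $\OPT_k\ge(\lfloor k/2\rfloor+1)\OPT$.
\end{lemma}
\begin{proof}
Place a set $U$ of vertices at the point $0$ of the line, and the rest at the point $1$.

For paths, let $|U|=k+1$, $s\in U$ and $t\notin U$. Then $\OPT=1$. In the union of the $k$ paths, the degrees in $U$ add up to $k+2k^2$, and the edges inside $U$ account for at most $k(k+1)$ of this. So at least $k^2$ edges leave $U$. Some path has at least $k$ of them, and it has an odd number.

For tours, let $|U|=k$. Then $\OPT=2$, and at least $2k^2-k(k-1)=k(k+1)$ edges leave $U$. Some tour has at least $k+1$ of them, and it has an even number. \qed
\end{proof}

If positive distances are wanted, a small perturbation gives the same suprema.

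\begin{lemma}\label{lem:three}
$PoD(\DT{3})>2$ in $\mathcal M$.
\end{lemma}
\begin{proof}
Place $\Z_7$ in order on a circle, with segment lengths in $(1,1.1)$ that are linearly independent over $\mathbb Q$. Let $C\ge\OPT$ be the circumference. Each distance is attained by the arc with at most three segments. Three edge-disjoint tours use all the edges, so they cost $6C$ in total.

Suppose that each costs at most $2C$, and hence exactly $2C$. By independence, every segment has depth $2$ in every tour. So at each vertex a tour has one edge on either side, and it is given by a $7$-cycle $\pi$ with $\pi(x)-x\in\{1,2,3\}$.

Let $\pi(x)=x+3$. The segment $(x+1,x+2)$ lies under this edge, under the edge leaving $x+1$, and under the edge entering $x+2$. Its depth is $2$, so $\pi(x+1)=x+2$. Thus, for every $x$, the edges $\{x,x+3\}$ and $\{x+1,x+2\}$ belong to the same tour. It follows that $\pi$ is the $7$-cycle $x\mapsto x+2$ composed with one transposition $(x\ \,x+1)$ for each of its edges $\{x,x+3\}$. All $7$-cycles are even permutations, so each tour has an even number of edges of span $3$. But there are seven such edges. \qed
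\end{proof}

\subsection{An Algorithm for \DP{k}}\label{sec:paths}

For the smallest instances of both problems we use Walecki's paths, with the vertices in a suitable order. A \emph{descent} of a directed path on a linearly ordered set is an edge that goes to an earlier vertex. The following lemma is proved in Appendix~\ref{app:walecki}.

\begin{lemma}\label{lem:walecki}
On a linearly ordered set of $2k$ or $2k+1$ vertices there are $k$ edge-disjoint Hamiltonian paths with $2k$ distinct ends, each of which can be directed so that either
\begin{enumerate}
\item[(a)] it has at most $\lceil k/2\rceil$ descents, or
\item[(b)] $k$ is even, and the path has $k/2+1$ descents, starts among the last $k/2$ vertices, and ends among the first $k/2$.
\end{enumerate}
\end{lemma}

Arrange the vertices on a line in the order of an optimal $(s,t)$-path. By the triangle inequality, a path in which every segment has depth at most $D$ costs at most $D\cdot\OPT$. So the next lemma gives the upper bound in Theorem~\ref{thm:metric}(i).

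\begin{lemma}\label{lem:paths}
For every $n\ge2k+2$ there are $k$ edge-disjoint Hamiltonian $(s,t)$-paths, in each of which every segment has depth at most $2\lfloor k/2\rfloor+1$.
\end{lemma}
\begin{proof}
\emph{Odd $k$.} Write $n-2=qk+\rho$ with $q\ge2$ and $0\le\rho<k$. From left to right, divide the vertices into
\[s,\ V_1,\ z_1,\dots,z_\rho,\ V_2,\dots,V_q,\ t,\]
where each layer $V_j$ is a copy of $\Z_k$. For $i\in\Z_k$, the path $H_i$ is made of $k$ monotone \emph{strands}. Strand $x\in\Z_k$ visits the element $x$ of each odd layer and the element $x+i$ of each even layer. The vertex $z_j$ is inserted in strand $i+j$. Join the left ends of strands $x$ and $2i-x$, and attach the one unpaired left end to $s$. Join the right ends of strands $x$ and $2i+1-x$, and attach the one unpaired right end to $t$. From $s$ we traverse the strands $i,i+1,i-1,i+2,\dots$ and reach $t$ after all $k$ of them. So $H_i$ is a Hamiltonian path.

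Every edge determines $i$, because $2$ is invertible in $\Z_k$. Indeed, an edge between consecutive layers has difference $i$ (even layer minus odd layer). The neighbors of $z_j$ are $i+j\in V_1$ and $2i+j\in V_2$. An edge inside $V_1$ has sum $2i$. An edge inside $V_q$ has sum $2i+1$ if $q$ is odd, and $4i+1$ if $q$ is even. The statements on sums extend to the edges $sx$ and $xt$ if we assign them the sum $2x$. Hence the paths are edge-disjoint.

A segment between $V_1$ and $V_q$ has depth $k$. Consider a segment further left, with $a$ vertices of $V_1$ before it. It lies under $a$ strands, and under at most one joining edge for each of the other $k-a$ vertices of $V_1$. So its depth is at most $k$. The right end is symmetric.

\emph{Even $k$.} If $n\ge2k+4$, construct $k+1$ paths as above and drop one. Otherwise apply Lemma~\ref{lem:walecki} to the non-terminals. For a path of type (a), join $s$ to its start and its end to $t$. The result crosses each segment at most $k/2$ times leftwards, and once more rightwards.

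For a path of type (b), join $s$ to its end and its start to $t$. Take a segment with at least $k/2$ non-terminals on each side. The two new edges do not pass over it. The original path crosses it at most $k/2+1$ times leftwards, and once less rightwards. Any other segment has total degree less than $k+1$ on one of its sides. So all depths are at most $k+1$. \qed
\end{proof}

\subsection{An Algorithm for \DT{k}}\label{sec:tours}

Scale the costs so that $\OPT=1$, and lay out an optimal tour as an oriented circle of length $1$. We \emph{draw} each edge that we use along an arc between its ends, and write $\ell(T)$ for the total length of the arcs of $T$. The triangle inequality gives $c(T)\le\ell(T)$.

\begin{lemma}\label{lem:small}
If $n\in\{2k+1,2k+2\}$, there are $k$ edge-disjoint tours, each of cost at most $\lceil k/2\rceil+1$.
\end{lemma}
\begin{proof}
Choose a vertex $z$. If $k$ is even, choose it by averaging so that the $k$ segments nearest to it, $k/2$ on each side, have total length at most $k/n<1/2$. Order the other vertices along the circle, starting after $z$. Close the paths of Lemma~\ref{lem:walecki} through $z$.

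In type (a), draw all edges forwards. The tour then winds at most $\lceil k/2\rceil+1$ times. In type (b), the arc from the start of the path through $z$ to its end has some length $\lambda<1/2$. Drawn forwards, the path has length $k/2+\lambda$. The two edges at $z$ add at most $\lambda$. \qed
\end{proof}

For the main construction, put $r=\lfloor k/2\rfloor+1$ and $h=k-r$, and assume $n\ge4r-1$. This means $n\ge2k+1$ for odd $k$, and $n\ge2k+3$ for even $k$. Let $(u,u')$ be a shortest segment, with $u'$ following $u$. Its length is at most $1/n$. The algorithm has three steps.
\begin{enumerate}
\item Split the vertices into halves $A\ni u$ and $B\ni u'$. Build $r$ tours of length $r$ that alternate between the halves, apart from one edge each if $n$ is odd.
\item Build $h$ tours on $A$ and $h$ tours on $B$, of lengths roughly $1,\dots,h$.
\item Combine the $p$-th tour on $A$ with the $(h+1-p)$-th tour on $B$. One exchange of edges at $u$ and $u'$ merges all $h$ pairs at once, and does not harm the tours of Step~1.
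\end{enumerate}

We identify any set of $m$ vertices with $\Z_m$ in circular order, so that spans inside $A$ and inside $B$ are defined. An edge $\{v,v+p\}$ of span $p<m/2$ is drawn forwards from $v$: it \emph{leaves} $v$ and \emph{enters} $v+p$. Let $A^-$ consist of the $r-1$ vertices of $A$ before $u$, and $B^+$ of the $r-1$ vertices of $B$ after $u'$. Let $E^*$ be the set of edges between $\{u,u'\}$ and $A^-\cup B^+$.

\begin{lemma}\label{lem:alternate}
There are a partition of the vertices into $A\ni u$ and $B\ni u'$ with $|A|=\lceil n/2\rceil$, and $r$ edge-disjoint tours, directed and drawn forwards, such that each of the tours
\begin{enumerate}
\item[(a)] has length $r$;
\item[(b)] has no edge inside $B$, and no edge of span less than $r$ inside $A$;
\item[(c)] either avoids $E^*$, or meets it in exactly two edges $u\to y$ and $x\to u'$, with $x\in A^-$ and $y\in B^+$.
\end{enumerate}
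\end{lemma}
\begin{proof}
Let $m=\lceil n/2\rceil\ge2r$, $g=\gcd(m,r)$, $M=m/g$ and $L=r/g$. Then $\gcd(M,L)=1$ and $M\ge2L$. Cut the circle into blocks $X_j$, $j\in\Z_{2M}$, of $g$ consecutive vertices each, with $u$ last in $X_0$ and $u'$ first in $X_1$. If $n$ is odd, fill up $X_{-1}$ with a dummy point on the circle. Number each block in order by $\Z_g$. The even blocks form $A$, and the odd blocks, without the dummy, form $B$.

For odd $\tau\in\{1,3,\dots,2L-1\}$, consider the cyclic sequence
\[X_0,\ X_\tau,\ X_{2L},\ X_{2L+\tau},\ \dots,\ X_{2(M-1)L},\ X_{2(M-1)L+\tau}.\]
It contains every block once and winds $L$ times. For $i\in\Z_g$, the tour $T_{\tau,i}$ runs through this sequence $g$ times. In round $e=0,\dots,g-1$ it visits element $e$ of $X_0$, element $e+1$ of each remaining even block, and element $e+i$ of each odd block. This gives $Lg=r$ tours of length $r$. An edge advances by fewer than $2L\le M$ blocks, so its two blocks determine its direction and $\tau$. The difference of its two elements then determines $i$. Hence the tours are edge-disjoint.

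If there is a dummy, shortcut it in each tour, which leaves $\ell$ unchanged. The block $X_{-1}$ is none of $X_1,\dots,X_{2L-1}$, so it never follows $X_0$ directly. The two neighbors of the dummy therefore have the same number, in blocks $2L$ apart, and the shortcut has span exactly $r$ in $A$. It joins one of the $r$ vertices of $A$ before the dummy to one of the $r$ after it. These two sets are disjoint, and different tours use different neighbors. So the shortcuts are distinct. This proves (a) and (b).

For (c), note that
\[A^-\cup\{u\}=X_{2-2L}\cup\dots\cup X_{-2}\cup X_0,\qquad
B^+\cup\{u'\}=X_1\cup X_3\cup\dots\cup X_{2L-1}.\]
The successor of $u$ lies in $X_\tau\subseteq B^+\cup\{u'\}$. The predecessor of $u'$ lies in $X_{1-\tau}\subseteq A^-\cup\{u\}$. The successor of $u'$ lies in $X_{1+2L-\tau}$. The predecessor of $u$ lies in $X_{\tau-2L}$, or is the $r$-th vertex of $A$ before $u$. Since $M\ge2L$, these last two neighbors lie outside $A^-\cup B^+$. So the tour avoids $E^*$ if it contains $u\to u'$, and meets it as stated otherwise. \qed
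\end{proof}

Step 2 would be trivial if each $F_p$ were connected, since $\ell(F_p)=p$. We repair two consecutive spans together, at a cost that falls only on the shorter one. Call a tour \emph{straight at $v$} if one of its edges enters $v$ and the other leaves $v$. The following lemma is proved in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
Let $X$ be a set of $m$ vertices on the circle, let $v\in X$, and let $p\ge1$ satisfy $p+1<m/2$. Then $F_p\cup F_{p+1}$ splits into two tours $Q_p$ and $Q_{p+1}$ of $X$, both straight at $v$, with
\[\ell(Q_p)\le p+\min\Bigl\{1-\frac3{2m},\ \frac{4(p+1)}m\Bigr\}
\qquad\text{and}\qquad \ell(Q_{p+1})\le p+1 .\]
\end{lemma}

We call $Q_p$ the \emph{charged} tour of the pair.

\begin{lemma}\label{lem:tours}
Let $n\ge4r-1$. There are $k$ edge-disjoint tours, each of cost at most $r$ if $k$ is even, at most $r+8k/n$ if $k$ is odd, and at most $2+2/n$ if $k=3$.
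\end{lemma}
\begin{proof}
Take $A$, $B$ and the $r$ tours of Lemma~\ref{lem:alternate}. Note that $|A|\ge|B|\ge2r-1$. Also, $h=r-2$ for even $k$, and $h=r-1$ for odd $k$.

We construct tours $Q_1,\dots,Q_h$ of $A$ that are straight at $u$, and tours $Q'_1,\dots,Q'_h$ of $B$ that are straight at $u'$, by applying Lemma~\ref{lem:pair} to pairs of spans.
\begin{itemize}
\item If $h$ is even, use the pairs $(1,2),\dots,(h-1,h)$ on both $A$ and $B$.
\item If $h$ is odd, use $F_1$ and the pairs $(2,3),\dots,(h-1,h)$ on $A$. For odd $k$, do the same on $B$. For even $k$, use the pairs $(1,2),\dots,(h,h+1)$ on $B$, and discard $Q'_{h+1}$.
\end{itemize}
All these spans are at most $r-1<|B|/2$. So Lemma~\ref{lem:pair} applies, and by Lemma~\ref{lem:alternate}(b) no edge has been used twice.

Let $\varphi$ be the permutation of the edges that interchanges the ends $u$ and $u'$ in each edge of $E^*$, and fixes all other edges. We output the images under $\varphi$ of the first $r$ tours and of the $h$ graphs $Q_p\cup Q'_{h+1-p}$. These $k$ graphs are edge-disjoint, because $\varphi$ is a permutation.

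By Lemma~\ref{lem:alternate}(c), each of the first $r$ tours is either unchanged, or has $u\to y$ and $x\to u'$ replaced by $ux$ and $yu'$. It remains a tour by Observation~\ref{obs:exchange}. The new edges can be drawn along parts of the old arcs, so its length is at most $r$.

The tour $Q_p$ meets $E^*$ only in the edge $xu$ that enters $u$: since $|A|\ge2r-1$, the edge leaving $u$ ends outside $A^-$. Likewise $Q'_{h+1-p}$ meets $E^*$ only in the edge $u'y$ that leaves $u'$. The map $\varphi$ replaces these two edges by $xu'$ and $uy$. This merges the two cycles into a tour, and extends two arcs by the segment $(u,u')$. The tour has length at most
\begin{equation}\label{eq:merged}
\ell(Q_p)+\ell(Q'_{h+1-p})+2/n .
\end{equation}

Let $k$ be even. Then at most one of $Q_p$ and $Q'_{h+1-p}$ is charged. Indeed, for even $h$ all charged indices are odd, while $h+1$ is odd. For odd $h$ the charged indices are even on $A$ and odd on $B$, while $h+1$ is even. As $|B|\le|A|\le3n/4$, a charged tour exceeds its index by at most $1-2/n$. So \eqref{eq:merged} is at most $h+2=r$.

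Let $k$ be odd. Then \eqref{eq:merged} is at most
\[h+1+\frac{8h}{|B|}+\frac2n\ \le\ r+\frac{8(k-1)}{n-1}+\frac2n\ \le\ r+\frac{8k}n .\]
For $k=3$ we have $h=1$ and no tour is charged, which gives $2+2/n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:metric}]
All lower bounds come from Lemmas~\ref{lem:lower} and~\ref{lem:three}. Lemma~\ref{lem:paths} completes (i), and Lemma~\ref{lem:tours} completes (ii). For even $k$, Lemmas~\ref{lem:small} and~\ref{lem:tours} together cover every $n\ge2k+1$, which gives (iii). For the bound $(k+3)/2$ in (iv), use Lemma~\ref{lem:small} if $n\le2k+2$. Otherwise construct $k+1$ tours as in (iii) and drop one. For $k=3$, Lemma~\ref{lem:tours} gives $2+2/n\le16/7$ for all $n\ge7$. \qed
\end{proof}

\section{Concluding remarks}

In general metrics the price of diversity rises in steps of two solutions: for even $k$, asking for $k+1$ solutions instead of $k$ does not change the worst-case ratio for paths, nor the asymptotic one for tours. The constructions of Section~\ref{sec:metric} take polynomial time once a starting tour or path is given, and they do not need it to be optimal. Starting from an $\alpha$-approximation multiplies the bounds by $\alpha$.

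We have not found the exact value of $PoD(\DT{k})$ in $\mathcal M$ for odd $k$. The parity argument of Lemma~\ref{lem:three} is specific to $k=3$, and we do not know whether the value is $(k+1)/2$ for odd $k\ge5$. The non-asymptotic PoD on the uniform line and circle also remains open for $k\ge3$.

\appendix

\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

Let there be $q$ schemes. Divide the circle into $q$ \emph{zones} of $n/q+O(1)$ consecutive vertices, separated by \emph{buffers} of $b$ vertices each. Here $b$ is a constant prime, chosen below. On the line, also put a buffer directly after $s$ and another directly before $t$.

Fix $i$, and restrict the $i$-th pattern of the $j$-th scheme to the $j$-th zone. This covers the zones by vertex-disjoint paths, which we call \emph{pieces}, of total cost $d_in+O(1)$. Each path of a pattern is periodic. It therefore contributes exactly one long piece, whose ends lie within $O(1)$ of opposite ends of the zone. It also contributes $O(1)$ short pieces, possibly single vertices, each lying within $O(1)$ of one end of the zone. The bound on the number of pieces does not depend on $b$.

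Form a multigraph whose nodes are the buffers. Long pieces are edges between consecutive buffers, and short pieces are loops at the nearest buffer. On the line, add $s$ and $t$ as pendant nodes. The multigraph is connected, and by the parity assumption every buffer has even degree. Fix an Euler tour of it, or on the line an Euler trail from $s$ to $t$.

Consider one buffer, and suppose that the $i$-th Euler tour or trail passes through it $a_i\ge1$ times. Take $b>4\sum_ia_i$, for every buffer. As $b$ is prime, $F_1,\dots,F_k$ are edge-disjoint tours of the buffer. Greedily select $a_i$ edges from each $F_i$ so that all selected edges together form a matching. This is possible because a selected edge meets at most four edges of any $F_i$. Deleting the selected edges breaks $F_i$ into $a_i$ paths, and all $2\sum_ia_i$ ends of these paths are distinct.

Use one of these paths for each passage, and join its ends to the appropriate ends of the preceding and following pieces (or to $s$ or $t$). This turns the $i$-th Euler tour or trail into a tour or a Hamiltonian $(s,t)$-path. No two joining edges share their end in a buffer, so the $k$ solutions are edge-disjoint. We have added $O(1)$ edges, each of length $O(1)$. \qed

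\section{Proofs of Section~\ref{sec:metric}}

\subsection{Proof of Lemma~\ref{lem:walecki}}\label{app:walecki}

\emph{The case of $2k$ vertices.} Label the vertices by $\Z_{2k}$ so that the even labels come first. Within each parity class, sort the labels by decreasing value of
\[f(x)=\cos\bigl(\pi(x+\tfrac14)/k\bigr);\]
there are no ties. For $-k\le i\le-1$, take the path
\[i,\ i+1,\ i-1,\ i+2,\ i-2,\ \dots,\ i+k .\]
Its edges have sums $2i$ and $2i+1$, so the paths are edge-disjoint. Their ends $i$ and $i+k$ are all distinct. The edges within a parity class go from $i+j$ to $i-j$, for $1\le j<k$. None of them is a descent, because
\[f(i+j)-f(i-j)=-2\sin\bigl(\pi(i+\tfrac14)/k\bigr)\sin(\pi j/k)>0 .\]
The other $k$ edges move back and forth between the two classes, so at most $\lceil k/2\rceil$ of them are descents.

\emph{The case of $N=2k+1$ vertices.} Label the vertices $0,\dots,N-1$ in order, and compute modulo $N$. Let $\mu=k+1$, so that $2\mu=1$. Consider the Hamiltonian path
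\[P_i:\quad i,\ i-\mu,\ i+\mu,\ i-2\mu,\ i+2\mu,\ \dots,\ i+k\mu .\]
Its edges have sums $2i-\mu$ and $2i$. Doubling its two ends gives the same two values. We take $i=j\mu$ for $j=1,\dots,k$. The pairs $\{(2j-1)\mu,\,2j\mu\}$ are disjoint, so these paths are edge-disjoint and have distinct ends.

Modulo $N$, the successive steps of $P_i$ are $k,1,k-1,2,\dots,1,k$, and they add up to $k(k+1)$. Taking $0\le i<N$, the number of descents is therefore $\lfloor(i+k(k+1))/N\rfloor$. For odd $k$ this is at most $(k+1)/2$, since $k(k+1)<\frac{k+1}2N$. For even $k$ we have $k(k+1)=\frac k2N+\frac k2$. Then (a) holds if $i+k/2<N$, and (b) holds otherwise. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Write $\{p,p+1\}=\{a,b\}$ so that $\alpha=\gcd(a,m)$ is at least $\beta=\gcd(b,m)$. If $\alpha=1$, take $F_p$ and $F_{p+1}$ themselves. Otherwise $\alpha>\beta$, because the two are coprime. Also $m\ge3\alpha$, because $\alpha\le a<m/2$ and $\alpha$ divides $m$. We switch a chain of about $\alpha$ squares, and then rotate the result.

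\paragraph{The squares.}
Define integers $\sigma$ and $d$ by the following table.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{clcc}
\hline
Case & Condition & $\sigma$ & $d$\\
\hline
1 & $\alpha$ even (so $\beta$ odd) & $\alpha-1$ & $\beta$\\
2 & $\alpha$ odd, $\beta=1$ & $\alpha-1$ & $2$\\
3 & $\alpha$ odd, $\beta\ge3$ odd & $\alpha-1$ & $\beta-1$\\
4 & $\alpha$ odd, $\beta$ even & $\alpha$ & $\beta-1$\\
\hline
\end{tabular}
\end{center}
In every case $1\le d\le\sigma$ and $d\equiv\sigma\pmod2$.

Put $\pt{x,y}=\varepsilon xa+yb\in\Z_m$, where $\varepsilon=-1$ except in Case~2. In Case~2, choose $\varepsilon=\pm1$ so that $\varepsilon a\equiv jb\pmod m$ for some $0<j<m/2$. This is possible since $b$ is a unit and $2a\not\equiv0$.

Orient $F_a$ by increasing $x$, and $F_b$ by increasing $y$. The cycle of $F_a$ through $\pt{x,y}$ is indexed by $y\bmod\alpha$, and we call it \emph{row} $y$. Each row has at least three vertices. The cycle of $F_b$ through $\pt{x,y}$ is indexed by $x\bmod\beta$.

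Let square $(x,y)$ be the square with corners $\pt{x,y}$, $\pt{x+1,y}$, $\pt{x+1,y+1}$ and $\pt{x,y+1}$. We switch the squares $(x_y,y)$ for $y=0,\dots,\sigma-1$, where
\[(x_0,\dots,x_{\sigma-1})=(0,1,\dots,d-1,\ \underbrace{d,d-1,\ \dots,\ d,d-1}_{(\sigma-d)/2\text{ pairs}}).\]

These squares are edge-disjoint. Their edges in $F_b$ start in different rows. Consecutive squares use different edges of their common row, since $x_{y+1}=x_y\pm1$. Only in Case~4 does the last square return to row $0$. It could share an edge with the first square only if $\pt{\beta-2,\alpha}=0$. Reducing this modulo $\beta$ gives $\beta=2$, and then $\alpha b\equiv0\pmod m$. That is impossible, since $b$ then has order $m/2>\alpha$.

\paragraph{$F_a$ becomes a tour.}
By Observation~\ref{obs:exchange}, the first $\alpha-1$ switches merge the rows into one cycle, which traverses consecutive rows in opposite directions. In Case~4 there is one more switch, between rows $\alpha-1$ and $0$. As $\alpha$ is odd, these rows are traversed in the same direction, so the cycle survives.

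\paragraph{$F_b$ becomes a tour.}
We first show that it is a tour after $d$ switches. In Cases 1, 3 and 4, either $d=\beta-1$, or $d=\beta$ is odd. So the argument just given applies to the $\beta$ cycles of $F_b$.

In Case~2, $F_b$ is a single cycle. By the choice of $\varepsilon$, it contains the disjoint paths $\pt{x,0}\pt{x,1}\pt{x,2}$ for $x=0,1,2$ in this cyclic order. Switching square $(0,0)$ reverses only the stretch from $\pt{0,1}$ to $\pt{1,0}$. This stretch contains neither $F_b$-edge of square $(1,1)$, so the second switch also leaves a tour.

The remaining switches come in pairs. Suppose that we have a tour, and that the last square switched was $(x,y)$, with $x=d-1$ and $y+2<\sigma$. The tour contains the path
\[\pt{x,y+3}\,\pt{x,y+2}\,\pt{x,y+1}\,\pt{x+1,y+1}\,\pt{x+1,y+2}\,\pt{x+1,y+3}\]
and, disjoint from it, the edge $\pt{x+2,y+1}\pt{x+2,y+2}$. Switching the squares $(x+1,y+1)$ and $(x,y+2)$ replaces the path by the edge between its ends. It replaces the edge by the path
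\[\pt{x+2,y+1}\,\pt{x+1,y+1}\,\pt{x,y+1}\,\pt{x,y+2}\,\pt{x+1,y+2}\,\pt{x+2,y+2}.\]
Four vertices have moved from one place in the tour to another, so we still have a tour.

\paragraph{The rotation.}
Let $Q_p$ and $Q_{p+1}$ be the tours obtained from $F_p$ and $F_{p+1}$. Call the arcs between consecutive vertices of $X$ \emph{gaps}, and let $S$ be the set of gaps that are centers of switched squares. The two longer edges of a square pass over its center twice, and its two shorter edges do not pass over it. Over every other gap the two pairs agree. Hence a gap in $S$ has depth $p+2$ in $Q_p$ and $p-1$ in $Q_{p+1}$, while any other gap has depths $p$ and $p+1$. It follows that
\[\ell(Q_p)=p+2\ell(S),\qquad \ell(Q_{p+1})=p+1-2\ell(S).\]
A tour is straight at a vertex exactly when the gaps on its two sides have equal depth. So both tours are straight at every vertex that is not an end of a maximal run of gaps in $S$.

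Square $(x,y)$ is the translate of square $(0,0)$ by $\pt{x,y}$. Hence $|S|=\sigma$. Moreover, consecutive squares have adjacent centers whenever $x_{y+1}-x_y=-\varepsilon$, since $b-a=\pm1$. The number of other steps is $(\sigma-d)/2$ if $\varepsilon=-1$. If $\varepsilon=1$, then $d=2$ and this number is $\sigma/2$. So $S$ has at most $\sigma/2+1$ runs, which have at most $\sigma+2$ ends.

Consider the $m$ rotations of the construction in $\Z_m$. At least $m-\sigma-2$ of them are straight at $v$. Summed over all rotations, $\ell(S)$ equals $\sigma$. So some rotation that is straight at $v$ has
\[2\ell(S)\le\eta:=\frac{2\sigma}{m-\sigma-2}.\]
In Cases 1--3 we have $\sigma=\alpha-1$ and $m\ge3\alpha\ge6$, so
\[\eta\le1-\frac1{2\alpha-1}\le1-\frac3{2m}.\]
In Case~4, $m/\alpha$ is even and $\alpha\ge3$. Then $m\ge4\alpha\ge12$, and
\[\eta\le\frac{2\alpha}{3\alpha-2}\le\frac67\le1-\frac3{2m}.\]
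In all cases the same bounds on $m$ give $\sigma+2\le m/2$. Hence also $\eta\le4\sigma/m\le4(p+1)/m$. \qed

\end{document}
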